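# Parallel Coordinate Descent Newton Can Be Exponentially Slower than Serial: Tight Dependence on Data Precision for $L_1$-Regularized Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse logistic regression is commonly solved by backtracking along coordinate-wise Newton directions. The known rates for such methods involve a lower bound on the curvature, which a priori is exponentially small. We ask whether this dependence is real for the Parallel Coordinate Descent Newton (PCDN) algorithm, and how much can be lost when $P$ features share one line search. We show that (i) on data with $p$-bit entries, PCDN can need $\Omega(2^p/p)$ passes to reach an accuracy that the serial method reaches in four; (ii) the factor $2^p$ is tight, for an arithmetic reason, so PCDN has a polynomial rate on binary data at every bundle size; (iii) changing only the acceptance test of the line search removes all dependence on precision and curvature, provided that the bundles are reused. The last argument also gives a polynomial global linear rate for the proximal Newton method with no Hessian regularization or trust region.

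## 1 Introduction

$L_1$-regularized logistic regression is a basic model for classification with many features. Two standard solvers are Coordinate Descent Newton (CDN) [2] and the proximal Newton method newGLMNET [3]. Both choose their step sizes by the Armijo rule of Tseng and Yun [4].

Several methods update many features at once. Bradley et al. [5] obtain a speedup up to a spectral threshold, and Richtárik and Takáč [6] derive safe step sizes from the data. Bian et al. [1] propose PCDN, which splits the features into random bundles of size $P$ and runs one line search per bundle. They bound the number $T_\epsilon$ of iterations needed for accuracy $\epsilon$, and infer that $T_\epsilon$ decreases with $P$. However, their bound involves a lower bound $\underline h$ on the diagonal of the Hessian.

Later analyses have the same feature. Byrd et al. [7] and Lee and Wright [8] guarantee step sizes proportional to a lower bound on the metric. Karimireddy et al. [9] use Hessian stability instead, but for the logistic loss its constant on a level set is exponential in the diameter. Polynomial global rates for Newton steps are known after adding a trust region [9] or gradient regularization [10]. The recent tight rate for randomly permuted coordinate descent [11] concerns serial updates on smooth, strongly convex functions. To our knowledge, it has not been decided whether the unmodified methods have polynomial rates, or whether a shared line search can be much worse than separate ones.

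This work makes three contributions. First, we construct datasets on which $T_\epsilon$ is at most $4n$ for $P=1$, where $n$ is the number of features, and at least exponential in $P$ for larger bundles. Second, we prove an upper bound in which the precision of the data replaces $\underline h$, with matching dependence on that precision. Third, we show that under the acceptance test of [7], the $L_1$ penalty itself keeps the average step size polynomially large.

## 2 $L_1$-Regularized Logistic Regression

Table 1 collects the notation.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $s$, $n$ | numbers of samples and features |
| $X$, $y_i$ | design matrix with entries in $[-1,1]$ and no zero column; labels $\pm1$ |
| $\mathcal B^t$ | bundle used at inner iteration $t$ |
| $P$, $b=\lceil n/P\rceil$ | bundle size; bundles per outer iteration |
| $\ell(m)$, $\tau(m)$ | $\log(1+e^{-m})$ and $1/(1+e^{-m})$ |
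| $D$ | $\max\{1,F(0)\}$, where $F(0)=cs\log2$ |
| $\Lambda$ | $\max\{1,\ c\,\lambda_{\max}(X^\top X)/4\}$ |

The problem is to minimize
$$F(w)=L(w)+\|w\|_1,\qquad L(w)=c\sum_{i=1}^s\ell(y_ix_i^\top w).$$
Fix a minimizer $w^*$. Let $r_t=F(w^t)-F(w^*)$, and let $T_\epsilon$ be the first $t$ with $r_t\le\epsilon$. All methods start at $w^0=0$ and never increase $F$, so $\|w^t\|_1,\|w^*\|_1\le D$. The gradient of $L$ is $\Lambda$-Lipschitz.

The problem has **resolution** $\delta\in(0,1]$ if $1/c$ and all $x_{ij}$ are integer multiples of $\delta$. Binary data with $c=1$ have resolution $1$.

### 2.1 Parallel Coordinate Descent Newton

Each outer iteration of PCDN draws an independent uniform permutation of the features and cuts it into $b$ bundles, which are processed in turn. At the current point $w$, let $g=\nabla L(w)$ and $H=\operatorname{diag}(h_j)$, where $h_j=\nabla^2_{jj}L(w)$. The direction $d$ minimizes
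$$g^\top d+\tfrac12d^\top Hd+\|w+d\|_1\tag{1}$$
over vectors supported on the bundle. The next iterate is $w+\alpha d$.

CDN is the case $P=1$. The proximal Newton method (PN) uses all features and $H=\nabla^2L(w)$. Its subproblem has a minimizer because $g$ lies in the range of $H$.

### 2.2 Two Armijo Rules

Define
$$\Delta(\alpha)=\alpha g^\top d+\|w+\alpha d\|_1-\|w\|_1,\qquad\Delta=\Delta(1),$$
and write $\Delta_j$ for the contribution of feature $j$ to $\Delta$. The step size is the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ that passes the chosen test:
$$F(w+\alpha d)-F(w)\le\sigma\alpha\Delta,\tag{A}$$
$$F(w+\alpha d)-F(w)\le\sigma\Delta(\alpha).\tag{B}$$
We fix $\sigma\in(0,\frac14]$. Rule (A) with $\sigma=0.01$ is the setting used in the experiments of [1]. Rule (B) is due to Byrd et al. [7]. The two coincide unless the full step takes a weight across zero.

## 3 The Proposed Hard Datasets

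Let $p$ be a large integer, $\delta=2^{-p}$ and $c=1$. Let $K$ be the power of two in $[16p,32p)$. For a multiple $a\in[\frac1{30},\frac12]$ of $\delta$, put
$$Q=2a^2+2(1+\delta-a)^2+2\delta^2,$$
and let $M$ be the integer nearest to $4K(KQ+4)$.

A **pair** consists of two features, with weights $(u,v)$, and the $O(p^5)$ samples of Table 2. All labels are $+1$, and the resolution is $\delta$.

**Table 2: The samples of one pair.**

| Samples | Copies of each | Purpose |
|---|---|---|
| $(1/K,\,0)$ | $K^5$ | carry most of the loss |
| $(0,\pm a)$, $(0,\pm(1+\delta-a))$ | $1$ | make the slope in $v$ approach $\pm(1+\delta)$ |
| $(0,\pm\delta)$ | $1$ | keep the curvature in $v$ near $\delta^2/2$ |
| $(1/2,\ 1/(2K))$ | $2M$ | move $v$ to about $K$ at the start |
| $(1,\,-1/(2K))$ | $M$ | make the Hessian at $0$ diagonal |

Informally, the pair behaves as follows. Once $u\ge K$, the last two groups of samples are negligible. At $|v|\approx K$ the slope of the loss exceeds that of the penalty by about $\delta$, so the Newton direction has length about $2/\delta$. The step size
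$$\alpha_*=K\delta$$
then sends $v$ to about $-v$ and barely changes $F$.

If $u$ shares the line search, its small gain is enough to make this step pass (A). The step is therefore accepted repeatedly, and $u$ is held to the exponentially small step size $\alpha_*$.

## 4 Iteration Complexity of PCDN

We give two lower bounds and then two upper bounds. All proofs are in the appendix. They rest on the following lemma.

**Lemma 1.** *Consider an iteration of PCDN with bundle $\mathcal B$, and let $\alpha\in[0,1]$.*

*(a) $\Delta\le-d^\top Hd$ and $\Delta\le\Delta(\alpha)\le\alpha\Delta$.*

*(b) Both tests pass if $\alpha\max\{P,\|d\|_1\}\le1$. Hence the accepted step satisfies $\alpha\max\{P,\|d\|_1\}\ge\frac12$.*

*(c) At resolution $\delta$, we have $\|d\|_1\le D+4P/\delta+3|\Delta|/(2c\delta)$.*

*(d) $\alpha\|d\|_1\le2\alpha D+|\Delta(\alpha)|+\|(w+\alpha d)_{\mathcal B}\|_1-\|w_{\mathcal B}\|_1$.*

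*Parts (a), (b) and (d) also hold for PN, with $P$ replaced by $1$.*

Part (a) is standard [4], and part (b) follows from the estimates of Bach [12]. Parts (c) and (d) are the two substitutes for a curvature bound. They lead to Theorems 3 and 4, respectively.

**Theorem 1 (Exponential cost of a shared line search).** *Let $p$ be sufficiently large and let $n\le2^{p/2}$ be even. Take $n/2$ pairs with $a=\frac12$, on disjoint features and samples. Use rule (A) and set $\epsilon=F(0)/20$.*

*(a) For $P=1$, we always have $T_\epsilon\le4n$.*

*(b) For every divisor $P\ge2$ of $n$, with probability at least $\frac12$,*
$$T_\epsilon\ge\min\Big\{\frac{e^{P/8}}4,\ \frac nP\cdot\frac{2^p}{100p}\Big\}.$$

*(c) For $P=n$, we always have $T_\epsilon\ge2^p/(100p)$. When $n=2$, this also holds for PN.*

Thus two features already give an exponential separation. Taking $p=n$ gives one dataset with $O(n^6)$ samples on which the bound in (b) is $e^{P/8}/4$ for every divisor $P\ge2$. In particular, $T_\epsilon$ need not decrease with $P$.

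With another value of $a$, the oscillation of $v$ passes the test without help from $u$. No bundle size then avoids the slowdown.

**Theorem 2 (Lower bound for every bundle size).** *For sufficiently large $p$ and every $n\ge2$, there is a dataset with $n+O(p^5)$ samples, $c=1$ and resolution $2^{-p}$ with the following property. For each $P\in[1,n]$, with probability at least $\frac12$, PCDN with rule (A) has $r_t>1$ throughout its first $\Omega(2^{p/2}/p^{3/2})$ outer iterations.*

These examples use data of high precision. The next theorem shows that this is necessary.

**Theorem 3 (Convergence rate in terms of precision).** *Suppose the problem has resolution $\delta$. For either rule, every $P$ and every sequence of partitions, PCDN reaches accuracy $\epsilon$ within*
$$1+\frac{6s}{\sigma\delta}+\frac{256\,b\Lambda D^2\,(D+4P/\delta)}{\sigma\epsilon}$$
*outer iterations.*

This bound is linear in $1/\delta$ and does not involve $\underline h$. It is polynomial on binary data with integer $c$. Together with Theorem 1(c), it determines the worst case for $n=P=2$, $c=1$, $O(p^5)$ samples of resolution $2^{-p}$ and $\epsilon=F(0)/20$:
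$$T_\epsilon=2^{\,p\pm O(\log p)}.$$

**Theorem 4 (Convergence rate for arbitrary real data).** *Use rule (B), and let $W=\lceil5D/\sigma\rceil$.*

*(a) If each partition is kept for $W$ outer iterations, PCDN reaches accuracy $\epsilon$ within*
$$W+\frac{80\,W(W+1)\,b\Lambda D^2(P+2D)}{\sigma\epsilon}$$
*outer iterations. This covers every fixed partition, and every sequence of partitions when $P=1$ or $P=n$.*

*(b) PN satisfies $r_T\le D\exp\big(-\sigma T/(48D^2)\big)$ for all $T\ge W$.*

For fixed $\sigma$, PN therefore needs $O(D^2\log(D/\epsilon))$ iterations under (B) for $\epsilon\le D/2$, even when its Hessians are singular. Under (A), Theorem 1(c) rules out any bound that is polynomial in $D$ and $1/\epsilon$.

## 5 Discussions

The lower bounds concern the algorithms of Section 2 in exact arithmetic. They do not cover implementations that clip the directions or add a fixed constant to the Hessian. The upper bounds assume that every feature is penalized.

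We have not optimized the polynomial factors. The rate in Theorem 4(b) is quadratic in the size of the level set, whereas the modified methods of [9, 10] have a linear dependence. The point here is that the Newton direction needs no modification.

Two questions remain. For $P=1$, our results place the exponent of $1/\delta$ between $\frac12$ and $1$. For $1<P<n$, we do not know whether Theorem 4(a) holds with a fresh partition in every outer iteration.

## 6 Concluding Remarks

A shared line search guarantees descent, but it can make PCDN exponentially slower than CDN. The precision of the data limits this slowdown, and the limit is attained up to polynomial factors. The cause is that rule (A) scales the decrease predicted for the full step. Evaluating the prediction at the trial point costs one more scalar term and, with reused bundles, restores a polynomial rate.

# Appendix

## A Full Proofs of Theorems 1–4

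In Sections A.2–A.4, implied constants are absolute and $p$ is sufficiently large.

### A.1 Proof of Lemma 1

**(a)** By optimality in (1), $-(g+Hd)_{\mathcal B}$ is a subgradient of $\|\cdot\|_1$ at $(w+d)_{\mathcal B}$. For every $z$, the subgradient inequality gives
$$g_{\mathcal B}^\top(w-z)_{\mathcal B}+\|w_{\mathcal B}\|_1-\|z_{\mathcal B}\|_1\le-\Delta-d^\top Hd+(Hd)_{\mathcal B}^\top(z-w)_{\mathcal B}.\tag{2}$$
Taking $z=w$ proves the first claim. Convexity gives $\Delta(\alpha)\le\alpha\Delta$. Since $\alpha=1$ minimizes $\Delta(\alpha)+\frac12\alpha^2d^\top Hd$, we also have $\Delta(\alpha)\ge\Delta$.

**(b)** As $|\ell'''|\le\ell''$, the function $\varphi(\theta)=L(w+\theta z)$ satisfies $|\varphi'''|\le\|z\|_1\varphi''$. For $\|z\|_1\le1$ and $\theta\ge0$, it follows that $e^{-\theta}\varphi''(0)\le\varphi''(\theta)\le e^{\theta}\varphi''(0)$. Integrating twice yields
$$\tfrac13z^\top\nabla^2L(w)z\le L(w+z)-L(w)-g^\top z\le\tfrac34z^\top\nabla^2L(w)z.\tag{3}$$
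By Cauchy–Schwarz, $d^\top\nabla^2L(w)d\le P\,d^\top Hd\le P|\Delta|$. For PN the factor $P$ is absent. Hence, under the stated condition on $\alpha$,
$$F(w+\alpha d)-F(w)\le\Delta(\alpha)+\tfrac34\alpha|\Delta|\le\tfrac14\Delta(\alpha)\le\sigma\Delta(\alpha)\le\sigma\alpha\Delta.$$

**(c)** Let $m_i=y_ix_i^\top w$. Then $g_j=-c\sum_iy_ix_{ij}\tau(-m_i)$ and $h_j=c\sum_ix_{ij}^2\tau'(m_i)$. Round each $\tau(-m_i)$ to $0$ or $1$. The rounding error has size $\tau(-|m_i|)\le2\tau'(m_i)$, and $|x_{ij}|\le x_{ij}^2/\delta$. Therefore
$$g_j=-c\sum_{i:\,m_i<0}y_ix_{ij}+\eta_j,\qquad|\eta_j|\le2h_j/\delta.$$

Suppose $|d_j|>|w_j|+4/\delta$, and let $\zeta=\pm1$ be the sign of $w_j+d_j$. Then $g_j+\zeta=-h_jd_j$ and $|\eta_j|<\frac12h_j|d_j|$. Consequently
$$0<|g_j+\zeta-\eta_j|\le\tfrac32h_j|d_j|.$$
The middle quantity is an integer multiple of $c\delta$, so $c\delta\le\frac32h_j|d_j|$. Thus $|d_j|\le3h_jd_j^2/(2c\delta)$.

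Every other $j\in\mathcal B$ has $|d_j|\le|w_j|+4/\delta$. Sum over $\mathcal B$ and apply (a).

**(d)** From $\Delta\le0$,
$$g^\top d\le\|w_{\mathcal B}\|_1-\|(w+d)_{\mathcal B}\|_1\le2D-\|d\|_1.$$
Multiply by $\alpha$ and substitute $-\alpha g^\top d=|\Delta(\alpha)|+\|(w+\alpha d)_{\mathcal B}\|_1-\|w_{\mathcal B}\|_1$. ∎

### A.2 Dynamics of One Pair

The objective of a pair is $\Phi(u,v)=f(u)+\chi(v)+\kappa(u,v)$, where
$$f(u)=K^5\ell(u/K)+|u|,\qquad\chi(v)=|v|+\sum_{\theta\in\{a,\,1+\delta-a,\,\delta\}}2\log\big(2\cosh(\theta v/2)\big),$$
and $\kappa\ge0$ is the loss of the last two groups in Table 2.

The function $f$ is $O(K^4)$-Lipschitz. The function $\chi$ is even, with $1\le\chi'\le3$ on $(0,\infty)$. The function $\kappa$ decreases in $u$, and its first and second derivatives are $O(K^2)$ everywhere. When $u\ge K$ and $|v|\le2K$, its margins are at least $K/2-1$. Since $e^{-K/2}\le\delta^{11}$,
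$$\kappa,\ \nabla\kappa,\ \nabla^2\kappa=O(\delta^{10})\qquad(u\ge K,\ |v|\le2K).\tag{4}$$

Call $v$ **active** if, in the first outer iteration, its bundle comes no later than that of its partner $u$.

**Lemma 2.**

*(a) If $0\le u\le10K$, then $d_u=K(1+O(1/K))/\tau(u/K)\in[0.9K,2.1K]$ and $|\Delta_u|=\Theta(K^5)$. Moreover, $\Phi(u+\alpha d_u,v)-\Phi(u,v)\le\alpha\Delta_u/3$ for $\alpha\in[0,1]$.*

*(b) Let $u\ge K$, $x=|v|$ and $|x-K|\le100$. Suppose $\omega:=4a^2\delta^{-2}e^{-ax}\le0.1$. Then $|\Delta_v|=O(K)$, and $x^+=|v+\alpha_*d_v|$ satisfies*
$$x^+=\frac{2K+K\delta x}{1+\omega}-x+O(K\delta\omega+K^3\delta^2).\tag{5}$$
*For $\alpha\ge2\alpha_*$, we have $\chi(v+\alpha d_v)-\chi(v)\ge\alpha/(2\delta)$.*

*(c) On a union of disjoint pairs, rule (A) accepts only unit steps in the first outer iteration. Afterwards $u\in[1.9K,2.1K]$. An active $v$ equals $K+O(1/K)$, and equals $K+O(K\delta)$ if $a=\frac12$. An inactive $v$ has $v=d_v=0$ for as long as $u\ge K$.*

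*Proof.* **(a)** We have
$$g_u+1=-K^4\tau(-u/K)+O(K^2),\qquad h_u=K^3\tau'(u/K)+O(K^2).$$
Hence $d_u=-(g_u+1)/h_u$ and $\Delta_u=-h_ud_u^2$ have the stated sizes. Since $\tau'$ decreases on $[0,\infty)$, the curvature along the step is at most $h_u(1+O(1/K))$. Taylor's theorem gives the last claim.

**(b)** By (4) and the expansions of $\tanh$ and $\operatorname{sech}$,
$$\operatorname{sign}(v)g_v-1=\sum_\theta\theta\tanh\frac{\theta x}2-1+O(\delta^{10})=\delta\Big(1+\frac{\delta x}2+O(\delta\omega+\delta^2K^2)\Big),$$
$$h_v=\sum_\theta\frac{\theta^2}2\operatorname{sech}^2\frac{\theta x}2+O(\delta^{10})=\frac{\delta^2}2\big(1+\omega+O(\delta^2K^2)\big).$$
Their ratio is at least $1.8/\delta>x$. So $d_v$ crosses zero and $|d_v|$ equals this ratio, which gives (5). Also,
$$\Delta_v=-(|g_v|-1)|d_v|-2x=O(K).$$
If $\alpha\ge2\alpha_*$, then $\alpha|d_v|\ge3.6K$. Thus $\chi$ increases by at least $\alpha|d_v|-2x\ge\alpha|d_v|/3\ge\alpha/(2\delta)$.

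**(c)** Both sides of (A) are sums over pairs, so it suffices to check the unit step for each pair. There are three cases.

- The pair is at $(0,0)$. The Hessian of its loss there is diagonal and dominates the Hessian at every point. The change in $\Phi$ is at most $\Delta+\frac12d^\top Hd\le\Delta/2$, with $\Delta$ and $d$ restricted to the pair.
- Only $v$ has moved. Part (a) applies to the update of $u$.
- Only $u$ has moved. Then $g_v=O(\delta^{10})$ by (4), so $d_v=0$. This persists while $u\ge K$.

At $(0,0)$ we have $g_v=-M/(4K)$ and $4h_v=Q+3M/(4K^2)\ge1$. Therefore
$$d_v-K=\frac{M-4K(KQ+4)}{4K\,\big(Q+3M/(4K^2)\big)}=O(1/K).$$
If $a=\frac12$, then $Q=1+O(\delta)$, so $M=4K(K+4)$ and the numerator is $O(K^2\delta)$. The value of $u$ follows from (a). ∎

### A.3 Proof of Theorem 1: Cost of a Shared Line Search

Per pair, the target accuracy $\Phi(0,0)/20$ lies in $(0.034K^5,0.035K^5)$. Also $0\le\min\Phi\le\Phi(8K,0)<0.001K^5$.

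**(1) Serial updates.** By Lemma 2(a), each of the first four updates of $u$ takes a unit step. After them $4K\le u\le9K$, so $f(u)<0.02K^5$. Neither kind of update increases $\chi+\kappa$, which starts at $O(K^2)$. Hence $F<\epsilon$ after four outer iterations. This proves (a).

**(2) The stall.** Call a bundle *good* if it contains at least $P/4$ of the $u$-features and at least one active $v$. Consider the $\lfloor1/(3K\delta)\rfloor$ outer iterations after the first. We claim that, as long as their bundles are good,

- every accepted step equals $\alpha_*$;
- every $u$ lies in $[K,3K]$;
- every active $v$ has $|v|=K+O(K^2\delta)$.

We argue by induction. A step $\alpha_*$ increases $u$ by at most $2.1K^2\delta$, so the total increase is at most $0.7K$.

For $a=\frac12$ we have $\omega=O(\delta^9)$, and (5) becomes
$$x^+=2K-(1-\alpha_*)x+O(K^3\delta^2).$$
Let $\bar x=2K/(2-\alpha_*)=K+O(K^2\delta)$. Then $|x^+-\bar x|\le|x-\bar x|+O(K^3\delta^2)$. Summing these errors and using Lemma 2(c) shows that both $x$ and $x^+$ are $K+O(K^2\delta)$.

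It remains to identify the accepted step. Note that $\alpha_*$ is a power of $\frac12$.

For $2\alpha_*\le\alpha\le1$, each active $v$ in the bundle raises its $\chi$ by at least $\alpha/(2\delta)$. Each $u$ lowers its $f$ by $O(\alpha K^5)$, and each affected $\kappa$ falls by $O(\delta^{10})$. Since $P\le\delta^{-1/2}$, the objective increases and the step is rejected.

For $\alpha=\alpha_*$, each active $v$ contributes $O(K^2\delta)$ to either side of (A). By Lemma 2(a), (4) and $\sigma\le\frac14$,
$$F(w+\alpha_*d)-F(w)-\sigma\alpha_*\Delta\le-\frac{\alpha_*}{12}\sum_{u\in\mathcal B}|\Delta_u|+O(PK^2\delta)\le-\Omega(PK^6\delta)+O(PK^2\delta)<0.$$
So $\alpha_*$ is accepted, and the claim follows.

While every $u\le3K$, each pair has $\Phi\ge K^5\ell(3)>0.048K^5$. Hence $r_t>\epsilon$. Finally, $\lfloor1/(3K\delta)\rfloor\ge2^p/(100p)$.

**(3) Random bundles.** For $P=n$ every bundle is good, which proves (c) for PCDN.

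In general, the events that $v$ precedes its partner in the first permutation are independent across pairs. Each has probability $\frac12$ and implies that $v$ is active. A bundle in a later outer iteration is a uniform $P$-subset, independent of these events. Let $U$ be its number of $u$-features.

By Hoeffding [13], the expectation of a convex function of $U$ is at most its value for a $\mathrm{Bin}(P,\frac12)$ variable, and $\Pr(U<P/4)\le e^{-P/8}$. The probability that the bundle has no active $v$ is therefore at most
$$\mathbf E\,2^{-(P-U)}\le(3/4)^P\le e^{-P/8}.$$
So a bundle fails to be good with probability at most $2e^{-P/8}$. A union bound over at most $e^{P/8}/4$ bundles proves (b).

**(4) Proximal Newton.** Let $n=2$. The first step of PN equals that of PCDN because $\nabla^2L(0)$ is diagonal.

During the stall, the diagonal entries of the Hessian are $\Omega(\delta^2)$, its off-diagonal entry is $O(\delta^{10})$, and $\|d\|=O(1/\delta)$. The solution of $\nabla^2L(w)\,d'=\operatorname{diag}(h_u,h_v)\,d$ therefore satisfies $d'=d+O(\delta^7)$. The vectors $w+d'$ and $w+d$ have the same nonzero signs, so $d'$ is the PN direction.

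Replacing $d$ by $d'$ changes $\Delta$, the trial values of $F$ and $x^+$ by $O(\delta^6)$. All estimates in step (2) absorb this error. ∎

### A.4 Proof of Theorem 2: Every Bundle Size

Use one pair and $n-2$ further features. Each further feature has one private sample with entry $1$. Its gradient at zero has size $\frac12$, so it never moves.

We choose $a$ so that the map (5) is nearly tangent to the identity. The resulting slow passage is the intermittency mechanism of [14].

**(1) Choice of $a$.** Put
$$\lambda=4a^3K\delta^{-2}e^{-aK},\qquad G(y)=\frac{\lambda e^y}{1+\lambda e^y/(aK)}-y,\qquad\mu=\min_{-1\le y\le2}G(y).$$
On $[\frac1{30},\frac15]$, the derivative of $\log\lambda$ in $a$ lies in $[-K,0)$. As $p\to\infty$, $\lambda$ tends to infinity at the left endpoint and to zero at the right endpoint.

On the subinterval where $\frac14\le\lambda\le\frac12$, we have $G(y)=\lambda e^y-y+O(1/K)$ in $C^2[-1,2]$. There $\mu=1+\log\lambda+O(1/K)$ changes sign, and $\mu$ is $O(K)$-Lipschitz in $a$. So some multiple $a$ of $\delta$ gives
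$$K^3\delta\le\mu\le2K^3\delta.$$
For this choice, $\lambda=1/e+o(1)$ and $0<G''\le3$ on $[-1,2]$. The minimizer of $G$ is $y_*=1+o(1)$.

**(2) One update of $v$.** Assume that $v$ is active, which has probability at least $\frac12$. After the first outer iteration $\Phi<K^5\ell(1)$. Since $\Phi$ never increases, $K<u\le K^5$ from then on.

Write $y=a(K-|v|)$ and suppose $y\in[-1,2]$. Then $aK\omega=\lambda e^y$, so Lemma 2(b) applies. For the step $\alpha_*$, equation (5) reads $y^+=y+2G(y)+O(K^2\delta)$. Hence
$$\mu\le y^+-y\le2G(y)+\mu.\tag{6}$$

We next bound $d_u$. Since $g_u<0$, we have $d_u\ge-u$. All samples involving $u$ have positive margins and $u$-entries at least $1/K$. This gives $|g_u|\le2Kh_u$, so $d_u\le2K$. Thus $|d_u|\le K^5$.

If $u$ shares the bundle of $v$, it lowers $f$ by only $O(\alpha K^9)$. By Lemma 2(b) and (4), every $\alpha\ge2\alpha_*$ is rejected.

For $\alpha=\alpha_*$, first move $u$ if it is present. Since $\alpha_*|d_u|\le1$, Lemma 1(b) for this single feature shows that $\Phi$ changes by at most $\sigma\alpha_*\Delta_u$. In particular, $u$ stays above $K$. Moving $v$ then changes $\Phi$ by at most
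$$-\mu/a+O(\delta^{10})\le-K^3\delta\le\sigma\alpha_*\Delta_v.$$
So $\alpha_*$ is accepted, whatever else the bundle contains.

**(3) Counting updates.** Initially $y=y_0=O(1/K)$, and $2G(y_0)=2/e+o(1)<0.8(y_*-y_0)$. By convexity,
$$2(G(y)-\mu)\le0.8(y_*-y)\qquad(y_0\le y\le y_*).$$
By (6), the first value of $y$ above $y_*$ is at most $y_*+3\mu$.

On $[y_*,y_*+\sqrt\mu]$ we have $G\le\frac52\mu$, so each update adds at most $6\mu$. Thus $y$ stays in $[-1,2]$ for $\Omega(1/\sqrt\mu)=\Omega(2^{p/2}/p^{3/2})$ outer iterations. During these,
$$r_t\ge\Phi(u,v)-\Phi(u,0)\ge|v|-O(\delta^{10})>1.$$
The same holds at earlier times because $r_t$ never increases. ∎

### A.5 Proof of Theorem 3: Rate in Terms of Precision

Let $E_t=|\Delta^t(\alpha^t)|$. The next lemma adapts the cyclic argument of [15]. It controls the change of the gradient without bounding the distance between iterates.

**Lemma 3.** *Let $I$ be an interval of PCDN iterations starting at $t_0$. Let $R\subseteq I$ index bundles that partition the features. Then*
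$$S:=\sum_{t\in R}|\Delta^t|+\sum_{t\in I}E_t\ \ge\ \frac{r_{t_0}^2}{16\Lambda D^2(|R|+|I|)}.$$

*Proof.* Put $\Gamma_j^t=g_j^t(w_j^t-w_j^*)+|w_j^t|-|w_j^*|$. Convexity gives $r_{t_0}\le\sum_j\Gamma_j^{t_0}$.

Apply (2) with $z=w^*$. Since $\|Hd\|^2\le\Lambda|\Delta|$ and $\|w-w^*\|\le2D$,
$$\sum_{j\in\mathcal B^t}\Gamma_j^t\le|\Delta^t|+2D\sqrt{\Lambda|\Delta^t|}.\tag{7}$$

Next,
$$\Gamma_j^t-\Gamma_j^{t+1}=(g_j^t-g_j^{t+1})(w_j^{t+1}-w_j^*)+\big[g_j^t(w_j^t-w_j^{t+1})+|w_j^t|-|w_j^{t+1}|\big].$$
The brackets are nonnegative, by Lemma 1(a) for a single feature, and they sum to $E_t$. Since $L$ is convex and $\Lambda$-smooth,
$$\frac{\|g^{t+1}-g^t\|^2}{2\Lambda}\le L(w^{t+1})-L(w^t)-(g^t)^\top(w^{t+1}-w^t)=F(w^{t+1})-F(w^t)+E_t\le E_t.$$
So the sum of $\Gamma_j^t-\Gamma_j^{t+1}$ over any set of features is at most $E_t+2D\sqrt{2\Lambda E_t}$.

Telescope each $\Gamma_j$ from $t_0$ to the time in $R$ whose bundle contains $j$, and then use (7). With $J=|R|+|I|$, Cauchy–Schwarz gives
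$$r_{t_0}\le S+3D\sqrt{\Lambda JS}.$$
If $S\le D$, the right side is at most $4D\sqrt{\Lambda JS}$, as required. If $S>D$, the claim follows from $r_{t_0}\le D$. ∎

By Lemma 1(b) and (c),
$$\frac1{\alpha^t}\le\Big(2D+\frac{8P}\delta\Big)+\frac{3|\Delta^t|}{c\delta}.$$
Call iteration $t$ *exceptional* if the last term exceeds the one in parentheses. Then $\alpha^t|\Delta^t|\ge c\delta/6$, so $F$ falls by at least $\sigma c\delta/6$. As $F(0)\le cs$, there are at most $6s/(\sigma\delta)$ exceptional iterations.

Every other iteration has $\alpha^t\ge1/(4D+16P/\delta)$. Consider an outer iteration without exceptional steps, starting at error $r$. Lemma 3 with $R=I$, together with $E_t\le|\Delta^t|$, gives
$$\sum_t|\Delta^t|\ge\frac{r^2}{64\,b\Lambda D^2}.$$
The error therefore falls by at least $\nu r^2$, where
$$\nu=\frac{\sigma}{256\,b\Lambda D^2(D+4P/\delta)}.$$
Hence $1/r$ grows by at least $\nu$, and $\lceil1/(\nu\epsilon)\rceil$ such outer iterations suffice. ∎

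### A.6 Proof of Theorem 4: Rate for Arbitrary Real Data

**(1) Average step size.** Lemma 1(b) and (d) give
$$\tfrac12\le(P+2D)\alpha^t+E_t+\|w^{t+1}_{\mathcal B^t}\|_1-\|w^t_{\mathcal B^t}\|_1.$$
Under (B), iteration $t$ lowers $F$ by at least $\sigma E_t$. Thus $\sum_tE_t\le D/\sigma$. This is the step that fails under (A).

Sum over $T\ge W$ successive visits to one bundle while the partition is unchanged. The norms telescope to at most $D$, and $D/\sigma+D\le T/4$. Therefore
$$\sum_{\text{visits}}\alpha^t\ge\frac T{4(P+2D)}.\tag{8}$$

**(2) PCDN.** Let $I$ consist of $W$ outer iterations with a common partition, starting at error $r$. By (8), each bundle has a visit with $\alpha^t\ge1/(4(P+2D))$. At that visit, $|\Delta^t|\le E_t/\alpha^t\le4(P+2D)E_t$.

Let $R$ contain one such visit for each bundle. In Lemma 3 we then have $S\le5(P+2D)\sum_{t\in I}E_t$ and $|R|+|I|=(W+1)b$. So the error falls over $I$ by at least
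$$\frac{\sigma r^2}{80(W+1)\,b\Lambda D^2(P+2D)}.$$
Summing the increments of $1/r$, as in Section A.5, proves (a).

**(3) PN.** Put $z=(w^*-w^t)/(2D)$, so that $\|z\|_1\le1$. Compare $d$ with $z/2$ in (1), and then apply (3) and convexity:
$$\Delta^t\le\tfrac12\Big(g^\top z+\|w^t+z\|_1-\|w^t\|_1+\tfrac14z^\top Hz\Big)\le\tfrac12\big(F(w^t+z)-F(w^t)\big)\le-\frac{r_t}{4D}.$$
Thus $r_{t+1}\le\big(1-\sigma\alpha^t/(4D)\big)r_t$. Inequality (8), with $P$ replaced by $1$, gives $\sum_{t<T}\alpha^t\ge T/(12D)$. Since $r_0\le D$, this proves (b). ∎
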